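# Bregman Resolvents of Relaxed Monotone Mappings and Differences of Convex Functions in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a strongly coercive Legendre function can be chosen so that the Bregman resolvent of a relaxed monotone mixed equilibrium problem on a bounded closed convex set is single-valued. In a separable reflexive Banach space, this is possible for all Lipschitz mappings if and only if the space has an equivalent 2-uniformly convex norm. In a separable UMD space with cotype index $q_E$, it is possible for all mappings of Hölder smoothness $s>1$ if and only if $q_E<\min\{s+1,4\}$. In particular, on $L^q[0,1]$ with $4\le q<\infty$ it is impossible for some cubic polynomial mapping. The same conditions decide when smooth functions are locally differences of continuous convex functions. This holds in every Banach space for functions with Lipschitz derivative, and in UMD spaces for smoother functions.

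## 1. Introduction

Throughout, $E$ is a real Banach space with dual $E^*$, and $C$ is a nonempty bounded closed convex subset of $E$. Given $g:C\times C\to\mathbb R$, $A:C\to E^*$ and $\psi:C\to\mathbb R$, the mixed equilibrium problem asks for $z\in C$ with
$$g(z,y)+\langle Az,y-z\rangle+\psi(y)-\psi(z)\ge0\quad\forall y\in C.\tag{1}$$
We always take $\psi$ convex and lower semicontinuous. On $g$ we impose the conditions of Blum and Oettli [1], for all $x,y,z\in C$:

- (C1) $g(x,x)=0$;
- (C2) $g(x,y)+g(y,x)\le0$;
- (C3) $\limsup_{t\downarrow0}g(x+t(z-x),y)\le g(x,y)$;
- (C4) $g(x,\cdot)$ is convex and lower semicontinuous.

The mapping $A$ is *relaxed monotone* if
$$\langle Ax-Ay,x-y\rangle\ge\alpha(x-y)\quad\forall x,y\in C,\tag{2}$$
where $\alpha$ is positively homogeneous of some degree $p>1$. This is the relaxed $\eta$-$\alpha$ monotonicity of Fang and Huang [2] with $\eta(x,y)=x-y$, the only $\eta$ considered here. Every Lipschitz mapping satisfies (2) with $\alpha(z)=-c\|z\|^2$.

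By a *kernel* we mean a continuous, strictly convex, Gâteaux differentiable function $f:E\to\mathbb R$ with $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. In a reflexive space these are the finite, strongly coercive Legendre functions [3], and $\nabla f$ maps $E$ onto $E^*$. The Bregman resolvent of (1) with step $r>0$ is
$$T_rx=\Big\{z\in C: g(z,y)+\langle Az,y-z\rangle+\psi(y)-\psi(z)+\tfrac1r\langle\nabla f(z)-\nabla f(x),y-z\rangle\ge0\ \ \forall y\in C\Big\}.\tag{3}$$
Its fixed points are the solutions of (1).

Ali and Harbau [4] based a shrinking projection method in reflexive spaces on this resolvent. To make $T_r$ single-valued, their Lemma 18 uses the hypothesis $\alpha(z)+\alpha(-z)\ge0$. Together with (2), this hypothesis makes $A$ monotone, so the relaxation is lost.

In a Hilbert space the hypothesis is unnecessary for $\alpha(z)=-c\|z\|^2$, because $A+cI$ is monotone and one can take $r<1/c$; see, for example, [5]. In a Banach space one may hope to get the same effect by adapting the kernel to $A$. Adapted kernels are also the basis of relative smoothness in nonconvex optimization [6].

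For $A=\nabla\varphi$ this leads to a classical notion. A function is *d.c.* on an open convex set if it is a difference of two continuous convex functions there. Duda, Veselý and Zajíček [7] showed that functions with Lipschitz derivative are d.c. when $E$ has an equivalent 2-uniformly convex norm. Cepedello Boiso [8] characterized superreflexivity by d.c. *approximation* of Lipschitz functions.

The closest earlier work is that of Kalton, Konyagin and Veselý [9]. They proved that a quadratic form is d.c. exactly when its operator is a UMD operator, so that all continuous quadratic forms on $L^q$, $1<q<\infty$, are d.c. They also considered the class of spaces on which every function with Lipschitz derivative is d.c.

In this paper we determine that class by proving the converse of the theorem in [7] (Theorem 16). We then find the exact smoothness needed in every UMD space (Theorem 17). In separable reflexive and separable UMD spaces, respectively, the same conditions decide whether an adapted kernel exists. For $E=L^q[0,1]$ the outcome is as follows.

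| Exponent | Some kernel makes $T_r$ single-valued for | No kernel does so for |
|---|---|---|
| $1<q\le2$ | every Lipschitz $A$ | some $A$ of any given Hölder order $s<1$ |
| $2<q<4$ | every $A$ of smoothness $s>q-1$ | some $A$ of smoothness $q-1$ |
| $4\le q<\infty$ | every polynomial $A$ of degree at most 2 | some polynomial $A$ of degree 3 |

## 2. Preliminaries

**Definition 1.** Let $E$ be reflexive and let $A:E\to E^*$.

(i) $A$ is *resolvable* if for every $C$ there are a kernel $f$ and $r_0>0$ such that $T_rx$ consists of exactly one point for all $x\in E$, all $0<r\le r_0$, and all $g,\psi$ as in Section 1.

(ii) $A$ is *nowhere resolvable* if, with $g=0$ and $\psi=0$, for every $C$ with nonempty interior, every kernel $f$ and every $r>0$, some set $T_rx$ contains at least two points.

Balls are open unless stated otherwise, and $tB$ is the ball concentric with $B$ of $t$ times the radius. Polynomials are continuous.

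Write $s>0$ as $s=l+\gamma$, with $l$ an integer and $0<\gamma\le1$. Let $F$ be an $l$ times Fréchet differentiable mapping on an open convex set $U$. We denote by $\|F\|_{s,U}$ the maximum of the supremum norms of $F,DF,\dots,D^lF$ and the $\gamma$-Hölder constant of $D^lF$. A mapping on $E$ is of class $\operatorname{Lip}(s)$ if this norm is finite on every ball. Thus $\operatorname{Lip}(2)$ means that the derivative is Lipschitz on bounded sets.

For a real function $h$ put
$$\Delta h(x,d)=\tfrac12\big(h(x+d)+h(x-d)\big)-h(x).$$
If $h$ is convex on a ball containing $x\pm\lambda e$, and $H(t)=h(x+te)$, then $H''$ is a positive measure and
$$\Delta h(x,\lambda e)=\tfrac12\int(\lambda-|t|)_+\,H''(dt).\tag{4}$$

Suppose that $h$ is continuous and convex on a ball $B$, that $\Psi:B\to\mathcal L(E,E^*)$ is continuous, and that
$$\Delta h(x,d)\ge|\langle\Psi(x)d,d\rangle|\quad\text{whenever }x\pm d\in B.\tag{5}$$
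Letting $d\to0$ along a line gives $H''\ge2|\langle\Psi(x+te)e,e\rangle|$ in the sense of distributions. This has two consequences:

- if $\Psi=D^2\varphi$, then $h+\varphi$ is convex, so $\varphi$ is d.c. on $B$;
- if $\Psi=DA$ and $h$ is Gâteaux differentiable, then $A+\nabla h$ is monotone on $B$.

A *dyadic martingale* is a finite sequence $M_0,\dots,M_n$ with $M_0$ constant and $d_j=M_j-M_{j-1}=\varepsilon_jv_j$. Here the $\varepsilon_j$ are independent uniform signs, and $v_j$ depends only on $\varepsilon_1,\dots,\varepsilon_{j-1}$.

The space $E$ has *cotype* $q\in[2,\infty)$ if $\sum\|x_i\|^q\lesssim\mathbb E\|\sum\varepsilon_ix_i\|^q$ for all finite sequences. Its *cotype index* $q_E\in[2,\infty]$ is the infimum of these $q$. It is a *UMD space* if martingale differences are unconditional in $L^2(E)$. For $1<q<\infty$, infinite-dimensional $L^q$ spaces are UMD, with cotype index $\max\{q,2\}$. A norm is *2-uniformly convex* if its modulus of convexity at $t$ is at least a positive multiple of $t^2$.

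We shall use the following facts.

**Lemma 2** (see [1]). *If $C$ is weakly compact and $G:C\times C\to\mathbb R$ satisfies (C1)–(C4), then some $z\in C$ satisfies $G(z,y)\ge0$ for all $y\in C$.*

**Lemma 3** (see [10]). *If $E$ has an equivalent 2-uniformly convex norm, then $E$ is reflexive, and a multiple $f_0$ of the square of that norm satisfies $\Delta f_0(x,d)\ge\|d\|^2$ for all $x,d$.*

**Lemma 4** (see [11, Chapter 4]). *Let $E$ be a UMD space. Then $E$ is superreflexive, so it has an equivalent norm that is uniformly convex and uniformly smooth. For $1<t<\infty$, martingale differences $d_j$ and predictable signs $s_j$,*
$$\Big\|\sum s_jd_j\Big\|_{L^t(E)}\lesssim\Big\|\sum d_j\Big\|_{L^t(E)}.\tag{6}$$
*Consequently, if $E$ has cotype $q$, then*
$$\sum\mathbb E\|d_j\|^q\lesssim\mathbb E\Big\|\sum d_j\Big\|^q.\tag{7}$$

**Lemma 5.** *If $2<q\le q_E$ and $q<\infty$, then for every $n$ there is an operator $u:E\to\ell_q^n$ with $\|u\|\le3$ such that the image of the unit ball contains the closed unit ball of $\ell_q^n$.*

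*Proof.* The space $E$ is infinite-dimensional. Its dual has no type greater than the conjugate exponent $q'$, since otherwise $E$ would have a cotype smaller than $q$.

The Maurey–Pisier theorem [12] states that $\ell_t$ is finitely representable in an infinite-dimensional space whenever $t$ lies between the supremum of its types and 2. Hence there are $x_1^*,\dots,x_n^*\in E^*$ with
$$\tfrac32\|a\|_{q'}\le\Big\|\sum a_ix_i^*\Big\|\le3\|a\|_{q'}.$$
Put $ux=(x_i^*(x))_i$. By separation, the closure of the image of the unit ball contains the ball of radius $3/2$. A finite-dimensional convex set has the same interior as its closure, and the claim follows. □

The next two lemmas relate convex functions to martingales. This method goes back to Pisier [13] and Burkholder (see [11]), and was applied to d.c. quadratic forms in [9].

**Lemma 6.** *Let $B$ be a ball of radius $\rho$. Let $\kappa(x,d)\ge0$ be defined for $x\pm d\in2B$, even in $d$, and zero for $d=0$. Suppose that*
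$$\mathbb E\sum_j\kappa(M_{j-1},d_j)\le S$$
*for all dyadic martingales in $2B$. Then there is a convex $(S/\rho)$-Lipschitz function $h:E\to\mathbb R$ with $\Delta h(x,d)\ge\kappa(x,d)$ whenever $x\pm d\in B$.*

*Proof.* Let $-h_0(x)$ be the supremum of the expected sum over dyadic martingales in $2B$ starting at $x$. Then $-S\le h_0\le0$. Take a first step $\pm d$ and continue almost optimally from $x\pm d$. This gives $\Delta h_0\ge\kappa$.

Being bounded and midpoint convex, $h_0$ is convex on $2B$ and $(S/\rho)$-Lipschitz on $B$. Put $h(x)=\inf_{y\in B}\{h_0(y)+(S/\rho)\|x-y\|\}$. □

For a function $\varphi$ on a convex set $U$, define
$$\delta_U(\varphi)=\inf\{S:\ h+\varphi\text{ and }h-\varphi\text{ are convex for some }h:U\to[0,S]\}.$$
If $\varphi=h_1-h_2$ is d.c. near a point, then $\delta_B(\varphi)<\infty$ for all balls $B$ in some neighborhood of that point. To see this, add a constant to $h_1+h_2$.

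**Lemma 7.**

(i) *$\delta_U$ is a seminorm with values in $[0,\infty]$, lower semicontinuous under pointwise convergence.*

(ii) *For every dyadic martingale in $U$, $\ \mathbb E\sum_j|\Delta\varphi(M_{j-1},d_j)|\le\delta_U(\varphi)$.*

(iii) *If $u$ is linear, $V$ is convex and $u(U)\supset V$, then $\delta_U(\varphi\circ u)\ge\delta_V(\varphi)$.*

*Proof.* The seminorm properties are immediate. For lower semicontinuity, take a pointwise limit of the functions $h$ along an ultrafilter.

For (ii), note that $\Delta h\ge|\Delta\varphi|$ and
$$\mathbb E\sum_j\Delta h(M_{j-1},d_j)=\mathbb Eh(M_n)-h(M_0)\le S.\tag{8}$$

For (iii), put $\bar h(y)=\inf\{h(x):x\in U,\ ux=y\}$. The functions $\bar h\pm\varphi$ are the infima over fibres of the convex functions $h\pm\varphi\circ u$, so they are convex. □

When $E$ is separable, fix unit vectors $e_i$ with dense span. Let $\mu_\lambda$ be the law of $\lambda\sum_{i\ge1}2^{-i}t_ie_i$, where the $t_i$ are independent and uniform on $[-1,1]$. Write $F*\mu_\lambda(x)=\int F(x+y)\,d\mu_\lambda(y)$. This smoothing device is standard; compare [14].

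**Lemma 8.** *If $h:E\to\mathbb R$ is convex and Lipschitz on bounded sets, then $h*\mu_\lambda$ has the same properties and is Gâteaux differentiable.*

*Proof.* Only differentiability needs proof. Integration in $t_i$ makes $h*\mu_\lambda$ differentiable along $e_i$. Its one-sided directional derivative $\pi$ at a point is continuous and sublinear. Hence $\{e:\pi(e)+\pi(-e)=0\}$ is a closed subspace. This subspace contains every $e_i$, so it equals $E$, and $\pi$ is linear. □

Our counterexamples will lie in the following Banach spaces. Consider functions $G\circ u$, where $u:E\to\mathbb R^N$ is a bounded operator and $N$ is arbitrary.

- For $k\ge2$, let $X_k$ be the closure in $\|\cdot\|_{k,E}$ of those for which $G$ is smooth and bounded, with all derivatives bounded.
- Let $X_{\rm pol}$ be the closure of those for which $G$ is a polynomial of degree at most 4. The closure is taken among polynomials of degree at most 4, in the supremum norm on the unit ball.

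All members of these spaces are weakly continuous on bounded sets. Translations and dilations of $E$ induce isomorphisms of each space.

## 3. Main Results

We first connect the resolvent with convexity.

**Lemma 9.** *Let $E$ be reflexive.*

(i) *If $A:C\to E^*$ is hemicontinuous, $f$ is a kernel and $A+r^{-1}\nabla f$ is strictly monotone on $C$, then $T_rx$ consists of exactly one point for every $x\in E$.*

(ii) *If $\varphi:E\to\mathbb R$ is Fréchet differentiable, weakly continuous on bounded sets, and d.c. on no ball, then $\nabla\varphi$ is nowhere resolvable.*

*Proof.* (i) Let $G(z,y)$ be the left side of the inequality in (3). It satisfies (C1)–(C4). For (C3), use the lower semicontinuity of $\psi$ and the hemicontinuity of $A$ and $\nabla f$. Lemma 2 gives a solution. It is unique because $G(z,y)+G(y,z)<0$ for $y\ne z$.

(ii) Suppose that, for some $C$ with nonempty interior, some kernel $f$ and some $r>0$, every $T_rx$ has at most one point. Put $\Phi=\varphi+f/r$ and fix $z\in\operatorname{int}C$. Choose $x$ with $\nabla f(x)=r\nabla\Phi(z)$. Then $z\in T_rx$.

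The function $\Phi-\langle\nabla\Phi(z),\cdot\rangle$ is weakly lower semicontinuous on $C$, so it has a minimizer there. By the first-order condition this minimizer lies in $T_rx$, and therefore equals $z$. Thus $\Phi$ has a supporting affine function at every point of $\operatorname{int}C$, and is convex there. Then $\varphi=\Phi-f/r$ is d.c. on a ball, a contradiction. □

The next proof uses rapid oscillations in the manner of Nash [15]. The oscillations dominate the derivatives of the cutoff functions, so no smoothness of the norm is required.

**Lemma 10.** *Let $B$ be the unit ball of $E$. If $\delta_B$ is bounded on the unit ball of $X_2$, then $E$ has an equivalent 2-uniformly convex norm.*

*Proof.* By dilation, there is $S$ such that $\delta_{2B}(\varphi)<S$ whenever $\varphi\in X_2$ has norm at most 2. Fix a dyadic martingale in $2B$. Its nonzero steps determine finitely many segments $[x-d,x+d]$. Let $\ell_1,\dots,\ell_m$ be the distinct lines containing them. Choose unit directions $e_i$ of these lines and $e_i^*\in E^*$ with $\|e_i^*\|=e_i^*(e_i)=1$.

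Two distinct lines meet in at most one point. From the union of the segments on $\ell_i$, remove short open intervals around the points where $\ell_i$ meets the other lines. The remaining compact sets $J_i$ are pairwise disjoint. If the removed intervals are short enough, each of the segments $[x-d,x+d]\subset\ell_i$ satisfies
$$\int_{\{t:\,x+te_i\in J_i\}}(\|d\|-|t|)_+\,dt\ge\tfrac9{10}\|d\|^2.\tag{9}$$

Choose an operator $u:E\to\mathbb R^N$ that is injective on the span of the lines. Choose smooth functions $\chi_i:\mathbb R^N\to[0,1]$ with disjoint compact supports and with $\chi_i=1$ near $u(J_i)$. Put
$$\varphi_\omega(y)=\omega^{-2}\sum_{i=1}^m\chi_i(uy)\sin\big(\omega e_i^*(y)\big).$$
As $\omega\to\infty$, both $\varphi_\omega$ and $D\varphi_\omega$ tend uniformly to zero. Since the supports are disjoint, $\|D^2\varphi_\omega\|\le1+O(1/\omega)$. So for large $\omega$ there is $h:2B\to[0,S]$ with $h\pm\varphi_\omega$ convex.

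Along $\ell_i$ we have $h''\ge|\varphi_\omega''|$ as measures, and $|\varphi_\omega''|=|\sin(\omega e_i^*)|$ on $J_i$. The mean value of $|\sin|$ is $2/\pi$, and $9/(10\pi)>1/4$. For large $\omega$, (4) and (9) therefore give $\Delta h(x,d)\ge\|d\|^2/4$ on each of the finitely many segments. By (8),
$$\mathbb E\sum_j\|d_j\|^2\le4S.$$

The martingale was arbitrary. Lemma 6 now gives a convex function $H$ on $E$, with some Lipschitz constant $L$, such that $\Delta H(x,d)\ge\|d\|^2$ for $x\pm d\in B$. After symmetrizing and subtracting a constant, $H$ is even and $H(0)=0$. Hence $H(x)\ge\|x\|^2$ on $B$.

The set $V=\{H\le1/4\}$ is thus a symmetric convex neighborhood of zero contained in $\{\|x\|\le1/2\}$. For $x,y\in V$ we have $H((x+y)/2)\le1/4-\|x-y\|^2/4$. So $V$ contains the ball of radius $\|x-y\|^2/(4L)$ about $(x+y)/2$. The Minkowski functional of $V$ is therefore an equivalent 2-uniformly convex norm. □

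We next show how additional smoothness of a mapping can replace this geometric property. The following estimate concerns bilinear and trilinear forms. Trilinear forms have a similar special position in multilinear harmonic analysis on UMD spaces [16].

**Lemma 11.** *Let $E$ be a UMD space, let $Q\in\mathcal L(E,E^*)$, and let $L:E\to\mathcal L(E,E^*)$ be bounded and linear. For every dyadic martingale with $M_0=0$,*
$$\mathbb E\sum_j\big|\langle(Q+LM_{j-1})d_j,d_j\rangle\big|\lesssim\|Q\|\,\mathbb E\|M_n\|^2+\|L\|\,\mathbb E\|M_n\|^3.$$

*Proof.* The sign $s_j$ of $\langle Qd_j,d_j\rangle=\langle Qv_j,v_j\rangle$ is predictable. Orthogonality of martingale differences and (6) give
$$\mathbb E\sum_j|\langle Qd_j,d_j\rangle|=\mathbb E\Big\langle Q\sum_js_jd_j,\ M_n\Big\rangle\lesssim\|Q\|\,\mathbb E\|M_n\|^2.$$

Next put $\Lambda(x,y,z)=\langle(Lx)y,z\rangle$, and let $s_j$ be the sign of $\Lambda(M_{j-1},d_j,d_j)$. The linear functional $s_j\Lambda(\cdot,d_j,d_j)$ is predictable. So its argument $M_{j-1}$ may be replaced by $M_n$ under the expectation. With a new independent sequence of uniform signs $\varepsilon_j'$, we get
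$$\mathbb E\sum_j|\Lambda(M_{j-1},d_j,d_j)|=\mathbb E\sum_js_j\Lambda(M_n,d_j,d_j)=\mathbb E\,\Lambda\Big(M_n,\sum_j\varepsilon_j's_jd_j,\sum_j\varepsilon_j'd_j\Big).$$
Apply Hölder's inequality and (6) with $t=3$. □

We pass from affine to smooth mappings by stopping the martingale at all scales. Such stopping times are familiar from estimates for the variation of martingales [17].

**Lemma 12.** *Let $E$ be a UMD space of cotype $q<4$. Let $q-2<\theta\le1$ if $q<3$, and let $q-2<\theta\le2$ if $q\ge3$. For every ball $B$, every $\Psi:B\to\mathcal L(E,E^*)$ with $\|\Psi\|_{\theta,B}<\infty$, and every dyadic martingale in $B$,*
$$\mathbb E\sum_j|\langle\Psi(M_{j-1})d_j,d_j\rangle|\lesssim\|\Psi\|_{\theta,B}.$$
*The constant depends only on $E$, $q$, $\theta$ and the radius of $B$.*

*Proof.* Assume $\|\Psi\|_{\theta,B}\le1$. Put $P_x(y)=\Psi(x)$ if $\theta\le1$, and $P_x(y)=\Psi(x)+D\Psi(x)(y-x)$ otherwise. In both cases $\|\Psi(y)-P_x(y)\|\le\|y-x\|^\theta$. The second case occurs only when $q\ge3$.

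For $m\ge0$ let $\lambda_m=2^{-m}\operatorname{diam}B$. Define the *$m$-times* as follows. Zero is an $m$-time, and the $m$-time following $\tau$ is the first $j>\tau$, if there is one, with $\|M_j-M_\tau\|>\lambda_m$. Let $N_m$ be the number of $m$-times. Applying (7) to the martingale sampled at these times and at time $n$ gives
$$\mathbb EN_m\lesssim\lambda_m^{-q}.\tag{10}$$

Let $x_j^m$ be the value of the martingale at the last $m$-time not exceeding $j-1$. Then $x_j^0=M_0$ and $\|x_j^m-M_{j-1}\|\le\lambda_m$. Hence
$$\Psi(M_{j-1})=P_{M_0}(M_{j-1})+\sum_{m\ge0}\big(P_{x_j^{m+1}}-P_{x_j^m}\big)(M_{j-1}).\tag{11}$$
By Lemma 11, the first term contributes at most a constant to the required sum.

Fix $m$ and write $\lambda=\lambda_m$. List in increasing order the times smaller than $n$ that are $m$-times or $(m+1)$-times, and continue the list with the value $n$. This gives stopping times $0=\sigma_0\le\dots\le\sigma_n=n$. Put $Y_i=M_{\sigma_{i+1}}-M_{\sigma_i}$. At most $N_m+N_{m+1}$ of the $Y_i$ are nonzero, and $\sum_i\mathbb E\|Y_i\|^q\lesssim1$ by (7).

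For $\sigma_i<j\le\sigma_{i+1}$, the points $x_j^m$ and $x_j^{m+1}$ do not depend on $j$. They are known at time $\sigma_i$ and lie within $\lambda$ of $M_{\sigma_i}$. On this interval, therefore,
$$\big(P_{x_j^{m+1}}-P_{x_j^m}\big)(y)=Q+L(y-M_{\sigma_i}),\qquad\|Q\|\lesssim\lambda^\theta,\quad\|L\|\lesssim\lambda^{\theta-1},$$
where $Q$ and $L$ are known at time $\sigma_i$, and $L=0$ if $q<3$.

Conditionally on the past at $\sigma_i$, the martingale started at $\sigma_i$ and stopped at $\sigma_{i+1}$ is dyadic. By Lemma 11, this interval contributes at most a constant multiple of
$$\lambda^\theta\,\mathbb E\|Y_i\|^2+\lambda^{\theta-1}\,\mathbb E\|Y_i\|^3,$$
and the second term is present only if $q\ge3$. For $0<a\le q$ we have
$$\|Y_i\|^a\le\lambda^a\big(\mathbf 1_{\{Y_i\ne0\}}+\lambda^{-q}\|Y_i\|^q\big).$$
Summing over $i$ and using (10), we find that the $m$th term of (11) contributes at most a constant multiple of $\lambda_m^{\theta+2-q}$. These numbers are summable because $\theta>q-2$. □

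The next two lemmas show that neither $\theta>q-2$ nor $q<4$ can be relaxed. In both, $V$ denotes the closed unit ball of the space in question.

**Lemma 13.** *Let $2<q<4$, let $K\ge1$ be an integer, and put $n=2^{K+1}$. There is a smooth function $\varphi$ on $\ell_q^n$, with all derivatives bounded, such that $\delta_V(\varphi)\ge K/2$, while $\|\varphi\|_{q,\ell_q^n}$ is bounded by a constant depending only on $q$.*

*Proof.* Fix smooth compactly supported functions $\beta_1,\beta_2,\beta_3$ on $\mathbb R$ such that

- $\beta_1(1)=1$ and $\operatorname{supp}\beta_1\subset(1/2,2)$;
- $\beta_2=1$ on $[0,1]$;
- $\beta_3(0)=1$ and $\operatorname{supp}\beta_3\subset(-1/4,1/4)$.

For $1\le m\le K$, divide $\{1,\dots,n\}$ into consecutive blocks $J_1,J_2,\dots$ of length $2^m$. Put
$$a_\nu(x)=2^{-m}\sum_{i\in J_\nu}x_i^2,\qquad b_\nu(x)=2^{-m}\sum_{i\in J_\nu}(-1)^ix_i^2,\qquad w_\nu(x)=\sum_{\nu'>\nu}a_{\nu'}(x)^2,$$
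and define
$$\varphi_m=2^m\sum_{\nu\ge2}b_\nu\,\beta_1(a_{\nu-1})\,\beta_2(a_\nu)\,\beta_3(w_\nu),\qquad\varphi(x)=\frac1n\sum_{m=1}^K\varphi_m(n^{1/q}x).$$

*The lower bound.* Let $j>n/2$ and $x=(\varepsilon_1,\dots,\varepsilon_{j-1},t,0,\dots,0)$ with $|t|\le1$. For each $m$, the index $j$ lies in a block $J_\nu$ with $\nu\ge2$. At $x$ we have $a_{\nu-1}=1$, $a_\nu\in[0,1]$ and $w_\nu=0$. Also $b_{\nu'}=0$ for $\nu'\ne\nu$, since the blocks have even length. Thus $\varphi_m(x)$ equals $(-1)^jt^2$ plus a term independent of $t$.

The martingale $M_j=n^{-1/q}(\varepsilon_1,\dots,\varepsilon_j,0,\dots,0)$ lies in $V$. By the preceding paragraph, $|\Delta\varphi(M_{j-1},d_j)|=K/n$ for $j>n/2$. Lemma 7(ii) gives $\delta_V(\varphi)\ge K/2$.

*The smoothness bound.* Consider the norm $|v|_m=(\sum_\nu a_\nu(v)^2)^{1/4}$. For $2\le t\le4$, Jensen's inequality gives
$$|v|_m\le\Big(\sum_\nu a_\nu(v)^{t/2}\Big)^{1/t}\le2^{-m/t}\|v\|_t.\tag{12}$$

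On the support of the $\nu$th term of $\varphi_m$ we have $a_{\nu-1}>1/2$, and $a_{\nu'}<1/2$ for all $\nu'>\nu$. So every point lies in the supports of at most two terms. On that same support, $a_{\nu-1}$, $a_\nu$ and $w_\nu$ are bounded by an absolute constant.

By Hölder's inequality, the symmetric bilinear forms of $a_\nu$ and $b_\nu$ have norm at most one for the seminorm $a_\nu^{1/2}$. Likewise, the symmetric 4-linear form of $w_\nu$ has norm at most one for the seminorm $w_\nu^{1/4}$. These seminorms are dominated by $|\cdot|_m$. The chain and product rules therefore give, with absolute constants,
$$|D^l\varphi_m(x)(v_1,\dots,v_l)|\lesssim2^m|v_1|_m\cdots|v_l|_m,\qquad0\le l\le4.\tag{13}$$

Put $\lambda_m=(2^m/n)^{1/q}\le1$. By (12) and (13), the $l$th derivative of the $m$th summand of $\varphi$ has norm $O(\lambda_m^{q-l})$ on $\ell_q^n$. Hence the derivatives of $\varphi$ of order $l<q$ are bounded independently of $K$.

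If $q\ne3$, take $l=\lfloor q\rfloor$. Summing two geometric series gives
$$\|D^l\varphi(x)-D^l\varphi(y)\|\lesssim\sum_m\min\{\lambda_m^{q-l},\ \lambda_m^{q-l-1}\|x-y\|_q\}\lesssim\|x-y\|_q^{q-l}.$$

If $q=3$, we must bound the third derivative. Let $\mathcal K(t,v)=\inf\{\|v'\|_2+t\|v''\|_4:v=v'+v''\}$. By (12), $|v|_m\le2^{-m/2}\mathcal K(t_m,v)$, where $t_m=2^{m/4}$. Thus (13) gives
$$|D^3\varphi(x)(v,v,v)|\lesssim\sum_m2^m|v|_m^3\le\sum_m\big(t_m^{-2/3}\mathcal K(t_m,v)\big)^3\lesssim\|v\|_3^3.$$
The last step is the real interpolation identity $(\ell_2,\ell_4)_{2/3,3}=\ell_3$; see [18, Theorem 5.2.1]. Polarization completes the proof. □

The following example rests on the unboundedness of triangular truncation; compare Kwapień and Pełczyński [19].

**Lemma 14.** *On $\ell_4^{2n}$, with coordinates $x_1,y_1,\dots,x_n,y_n$, let*
$$P_n(x,y)=\sum_{i\ne j}\frac{x_i^2y_j^2}{j-i}.$$
*Then $|P_n|\le\pi$ on $V$, and $\delta_V(P_n)\to\infty$.*

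*Proof.* Hilbert's inequality says that the matrix $(1/(j-i))_{i\ne j}$ has norm at most $\pi$ on $\ell_2$. Hence $|P_n(x,y)|\le\pi\|x\|_4^2\|y\|_4^2$.

Start at zero and change the coordinates, in the stated order, to $\pm(2n)^{-1/4}$. This is a dyadic martingale in $V$. At the step that changes $y_j$,
$$\Delta P_n=\frac1{2n}\sum_{i<j}\frac1{j-i}\ge\frac{\log j}{2n}.$$
Lemma 7(ii) gives $\delta_V(P_n)\ge(\log n!)/(2n)$. □

**Lemma 15.** *Let $X$ be one of the spaces $X_k$ or $X_{\rm pol}$, and let $B$ be the unit ball of $E$. Suppose that $\delta_B$ is unbounded on the unit ball of $X$. Then some $\varphi\in X$ is d.c. on no ball about zero. If $E$ is separable, $\varphi$ can be chosen d.c. on no ball at all.*

*Proof.* By translation and dilation, $\delta_{B'}$ is unbounded on the unit ball of $X$ for every ball $B'$. By Lemma 7(i), each set $\{\delta_{B'}\le N\}$ is closed, convex and symmetric. It contains no neighborhood of zero, so it has empty interior.

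Given countably many balls $B'$, Baire's theorem provides $\varphi\in X$ with $\delta_{B'}(\varphi)=\infty$ for all of them. Use the balls of radius $1/i$ about zero, or a countable base of balls if $E$ is separable. □

We can now prove the two characterizations.

**Theorem 16.** *Let $E$ be a real Banach space.*

(i) *Suppose that $E$ has an equivalent 2-uniformly convex norm. Then every function of class $\operatorname{Lip}(2)$ is d.c. on every ball. If $E$ is also separable, there is one kernel $f$ with the following property. For all $C,g,\psi$, all $c>0$, and every hemicontinuous $A$ satisfying (2) with $\alpha(z)=-c\|z\|^2$, the set $T_rx$ consists of exactly one point for all $x\in E$ and $0<r\le1/c$.*

(ii) *Suppose that $E$ has no such norm. Then some function $\varphi:E\to\mathbb R$ with globally Lipschitz derivative is d.c. on no ball about zero. If $E$ is separable and reflexive, $\varphi$ can be chosen so that $\nabla\varphi$ is nowhere resolvable.*

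*Proof.* (i) Take $f_0$ from Lemma 3. If $\nabla\varphi$ is $L$-Lipschitz on a ball, then $\Delta(\varphi+Lf_0)\ge0$ there, so $\varphi$ is d.c. on that ball. This is the known direction [7].

If $E$ is separable, put $f=f_0*\mu_1$. Then $\Delta f(x,d)\ge\|d\|^2$, and $f\ge f_0$ by Jensen's inequality. By Lemma 8, $f$ is a kernel. Moreover
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge2\|x-y\|^2.$$
So $A+r^{-1}\nabla f$ is strictly monotone for $r\le1/c$, and Lemma 9(i) applies.

(ii) Combine Lemmas 10, 15 and 9(ii). □

**Theorem 17.** *Let $E$ be a real Banach space and let $2<k<\infty$.*

(i) *Suppose that $E$ is UMD and $q_E<\min\{k,4\}$. Then every function of class $\operatorname{Lip}(k)$ is d.c. on every ball. If $E$ is also separable, every mapping $A:E\to E^*$ of class $\operatorname{Lip}(k-1)$ is resolvable.*

(ii) *Suppose that $q_E\ge\min\{k,4\}$. Then some function $\varphi$ of class $\operatorname{Lip}(k)$ is d.c. on no ball about zero. If $q_E\ge4$, it can be taken to be a polynomial of degree at most 4. If $E$ is separable and reflexive, one can also arrange that $\nabla\varphi$ is nowhere resolvable.*

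(iii) *If $E$ is UMD, every real polynomial of degree at most 3 is d.c. on every ball. If $E$ is also separable, every polynomial mapping $A:E\to E^*$ of degree at most 2 is resolvable.*

*Proof.* (i) Choose $q$ with $q_E<q<\min\{k,4\}$. Choose $\theta<\theta_1\le k-2$, both admissible in Lemma 12. Let $B$ be a ball about zero of radius at least 1.

If $\varphi$ is of class $\operatorname{Lip}(k)$, apply Lemma 12 on $2B$ to $\Psi=D^2\varphi$. Lemma 6 then gives a convex function $h$ satisfying (5). Hence $\varphi$ is d.c. on $B$.

Now let $E$ be separable, let $A$ be of class $\operatorname{Lip}(k-1)$, and take $B\supset C$. We need a *differentiable* $h$ satisfying (5) for $\Psi=DA$. If $R$ is of class $\operatorname{Lip}(\theta_1)$, then so is $R*\mu_\lambda$, and
$$\|R-R*\mu_\lambda\|_{\theta,4B}\longrightarrow0\quad(\lambda\to0).$$
Indeed, write $\theta_1=l+\gamma$ as in Section 2. The derivatives of the difference up to order $l$ tend uniformly to zero on $4B$. The increments of its $l$th derivative are $O(\min\{\lambda,\|x-y\|\}^\gamma)$, which gives the claim since $l<\theta<\theta_1$.

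Define inductively
$$R_0=\Psi,\qquad R_{m+1}=R_m-R_m*\mu_{\lambda_m},$$
choosing $0<\lambda_m\le1$ so that $\|R_{m+1}\|_{\theta,4B}\le2^{-m}$. Then $\Psi=\sum_mR_m*\mu_{\lambda_m}$ on $B$.

By Lemmas 12 and 6, there are convex functions $h_m$ on $E$, with $h_m(0)=0$ and summable Lipschitz constants, such that
$$\Delta h_m(x,d)\ge|\langle R_m(x)d,d\rangle|\quad\text{whenever }x\pm d\in2B.$$
Put $h=\sum_mh_m*\mu_{\lambda_m}$. This function is convex and Lipschitz. It is Gâteaux differentiable by Lemma 8 and dominated convergence. For $x\pm d\in B$,
$$\Delta h(x,d)\ge\sum_m\big|\langle(R_m*\mu_{\lambda_m})(x)d,d\rangle\big|\ge|\langle\Psi(x)d,d\rangle|.$$
Thus $A+\nabla h$ is monotone on $B$.

Let $|\cdot|$ be the norm from Lemma 4 and put $f=h+|\cdot|^2$. This is a kernel, and $A+r^{-1}\nabla f$ is strictly monotone on $C$ for $0<r\le1$. Lemma 9(i) shows that $A$ is resolvable.

(ii) Let $B$ be the unit ball. If $q_E\ge4$, compose the polynomials of Lemma 14 with the operators of Lemma 5 for $q=4$. The compositions form a bounded sequence in $X_{\rm pol}$. By Lemma 7(iii), $\delta_B$ is unbounded on this sequence.

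Otherwise $2<k\le q_E<4$. In this case use Lemmas 13 and 5 with $q=k$, which give the same conclusion in $X_k$. In both cases, Lemmas 15 and 9(ii) finish the argument.

(iii) Here $\Psi=D^2\varphi$, or $\Psi=DA$, is affine. Let $B$ be any ball about zero of radius at least 1. Lemmas 11 and 6 give a convex Lipschitz function $h$ satisfying (5) on $2B$. This proves the first assertion.

In the separable case, $\Psi*\mu_1=\Psi$ by the symmetry of $\mu_1$. So the Gâteaux differentiable function $h*\mu_1$ satisfies (5) on $B$, and we conclude as in (i). □

Specializing to Lebesgue spaces gives the following result.

**Corollary 18.** *Let $E=L^q[0,1]$ or $E=\ell_q$, where $1<q<\infty$, and let $s\ge1$. The following are equivalent:*

(i) *every mapping $A:E\to E^*$ of class $\operatorname{Lip}(s)$ is resolvable;*

(ii) *every function of class $\operatorname{Lip}(s+1)$ is locally d.c.;*

(iii) *either $q\le2$ or $q<\min\{s+1,4\}$.*

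*Proof.* These spaces have an equivalent 2-uniformly convex norm exactly when $q\le2$, and their cotype index is $\max\{q,2\}$. Apply Theorem 16 if $s=1$, and Theorem 17 if $s>1$. □

For infinitely smooth functions only the threshold 4 remains.

**Corollary 19.** *For a UMD space $E$ the following are equivalent:*

(i) *$q_E<4$;*

(ii) *every infinitely Fréchet differentiable function on $E$ is locally d.c.;*

(iii) *every polynomial of degree at most 4 on $E$ is locally d.c.*

*Proof.* An infinitely differentiable function has bounded derivatives up to order four on a small ball about each point. Under (i), Lemmas 12 and 6 apply on that ball, which gives (ii). Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 17(ii). □

*Remark 20.* For $\alpha(z)=-c\|z\|^p$, the geometry of $E$ matters only when $p=2$.

If $p>2$, apply (2) to the $n$ equal parts of a segment and add. This gives $\langle Ax-Ay,x-y\rangle\ge-cn^{2-p}\|x-y\|^p$ for every $n$. So $A$ is monotone, as is well known.

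If $1<p<2$, let $W$ be a primitive of a nowhere differentiable $(p-1)$-Hölder function, and let $0\ne x^*\in E^*$. Then $\varphi=W\circ x^*$ is d.c. on no ball, because $W'$ has bounded variation on no interval. Its gradient is $(p-1)$-Hölder and so satisfies (2). If $E$ is reflexive, this gradient is nowhere resolvable by Lemma 9(ii).

*Remark 21.* The relation of these results to earlier work, and their limits, are as follows.

1. Theorem 16 determines the separable reflexive spaces in which the sign hypothesis on $\alpha$ in [4, Lemma 18] can be removed, as regards single-valuedness, for $\eta(x,y)=x-y$ and quadratic relaxation. In all other such spaces it cannot be removed even if the kernel and the step depend on $A$.

2. Theorem 16 identifies the class of spaces considered in [7, 9]. In particular, having all quadratic forms d.c. does not imply that all functions with Lipschitz derivative are d.c.: every $L^q[0,1]$ with $2<q<\infty$ is a counterexample.

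3. On UMD spaces, the d.c. property of quadratic forms [9] extends, on balls, to cubic polynomials. It extends to all polynomials exactly when $q_E<4$.

4. The UMD hypothesis cannot simply be omitted from Theorem 17(i). The space $\ell_1$ has cotype 2, but it has $\ell_4$ as a quotient, so the proof of Theorem 17(ii) applies to it.

5. The kernels we construct are bounded and uniformly convex on bounded sets. We do not claim that they are uniformly Fréchet differentiable, nor that the iterates of $T_r$ converge without further assumptions.

## References

[1] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

[2] Y. P. Fang and N. J. Huang, "Variational-like inequalities with generalized monotone mappings in Banach spaces," *Journal of Optimization Theory and Applications*, vol. 118, pp. 327–338, 2003.

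[3] H. H. Bauschke, J. M. Borwein, and P. L. Combettes, "Essential smoothness, essential strict convexity, and Legendre functions in Banach spaces," *Communications in Contemporary Mathematics*, vol. 3, pp. 615–647, 2001.

[4] B. Ali and M. H. Harbau, "Convergence theorems for Bregman K-mappings and mixed equilibrium problems in reflexive Banach spaces," *Journal of Function Spaces*, vol. 2016, Article ID 5161682, 2016.

[5] J. M. M. Brito, F. Lara, and J. Yuan, "Beyond monotone operators: Zarantonello-type surjectivity theorems and the proximal point algorithm," arXiv:2611.23997, 2026.

[6] J. Bolte, S. Sabach, M. Teboulle, and Y. Vaisbourd, "First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems," *SIAM Journal on Optimization*, vol. 28, pp. 2131–2151, 2018.

[7] J. Duda, L. Veselý, and L. Zajíček, "On d.c. functions and mappings," *Atti del Seminario Matematico e Fisico dell'Università di Modena*, vol. 51, pp. 111–138, 2003.

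[8] M. Cepedello Boiso, "Approximation of Lipschitz functions by Δ-convex functions in Banach spaces," *Israel Journal of Mathematics*, vol. 106, pp. 269–284, 1998.

[9] N. Kalton, S. V. Konyagin, and L. Veselý, "Delta-semidefinite and delta-convex quadratic forms in Banach spaces," *Positivity*, vol. 12, pp. 221–240, 2008.

[10] K. Ball, E. A. Carlen, and E. H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Inventiones Mathematicae*, vol. 115, pp. 463–482, 1994.

[11] T. Hytönen, J. van Neerven, M. Veraar, and L. Weis, *Analysis in Banach Spaces, Volume I*, Springer, Cham, 2016.

[12] B. Maurey and G. Pisier, "Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach," *Studia Mathematica*, vol. 58, pp. 45–90, 1976.

[13] G. Pisier, "Martingales with values in uniformly convex spaces," *Israel Journal of Mathematics*, vol. 20, pp. 326–350, 1975.

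[14] M. Fabian, J. H. M. Whitfield, and V. Zizler, "Norms with locally Lipschitzian derivatives," *Israel Journal of Mathematics*, vol. 44, pp. 262–276, 1983.

[15] J. Nash, "$C^1$ isometric imbeddings," *Annals of Mathematics*, vol. 60, pp. 383–396, 1954.

[16] F. Di Plinio, K. Li, H. Martikainen, and E. Vuorinen, "Multilinear singular integrals on non-commutative $L^p$ spaces," *Mathematische Annalen*, vol. 378, pp. 1371–1414, 2020.

[17] G. Pisier and Q. Xu, "The strong $p$-variation of martingales and orthogonal series," *Probability Theory and Related Fields*, vol. 77, pp. 497–514, 1988.

[18] J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction*, Springer, Berlin, 1976.

[19] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Mathematica*, vol. 34, pp. 43–68, 1970.
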